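# How Often Is the Second-Order Asymptotic Condition Sufficient for Boundedness?

Claude

*Autonomous unpublished manuscript*

The first- and second-order asymptotic conditions of Hadjisavvas and Luc are necessary for a function $f$ on a subset of $\mathbb{R}^k$, $k\ge2$, to be bounded below. We ask for how many of the tilted functions $f-\langle c,\cdot\rangle$ they are also sufficient. We assume throughout that the convex set $D$ of tilts passing the first-order condition has nonempty interior, so that only its boundary is in doubt. Sufficiency holds almost everywhere on this boundary when $f$ is convex. It holds almost everywhere for all functions with a given $D$ if and only if the facets of $D$ cover almost all of the boundary. We also characterize the sets $D$ for which sufficiency is generic in the sense of Baire, both for convex and for arbitrary functions. For semialgebraic $f$ the exceptional tilts form a set of dimension at most $k-2$.

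*Keywords:* Second-order asymptotic directions, boundedness from below, linear perturbations, faces of convex sets, Baire category

*2020 Mathematics Subject Classification:* 90C30, 90C31, 49J52, 52A20

## 1. Introduction

Asymptotic cones and functions are the usual tools for minimization over unbounded sets [1]. They record only linear growth, and so they cannot tell $\sqrt{|x|}$ from $-\sqrt{|x|}$. Hadjisavvas and Luc [9] introduced second-order asymptotic directions and used them to add a second necessary condition for solvability to the classical one ([9], Theorem 3.3). Flores-Bazán, Hadjisavvas and Lara [7] then computed the second-order objects in the convex case, and boundedness along lines was characterized in [8]. Directions of all orders appear in the astral space of Dudík, Schapire and Telgarsky [6].

Neither condition of [9] changes when a bounded function is added to the objective. The property they can be expected to certify is therefore boundedness from below, rather than attainment. They do not always certify it, and we want to know how often they fail.

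Consider the functions $f-\langle c,\cdot\rangle$ with $c\in\mathbb{R}^k$. The tilts $c$ that pass the first-order condition form a closed convex set $D$, which we assume to have nonempty interior. Off the boundary of $D$ the first-order condition already decides boundedness. The question is thus whether the second-order condition decides it at most points of the hypersurface $\partial D$. Results on generic tilts in the whole space, such as [5], do not see this hypersurface. Nguyen [13] studies nonattainment and escape rates at a given boundary tilt of a convex function, and Pham [14] gives boundedness criteria for a given semialgebraic problem by other means. We know of no earlier estimate of the set of tilts at which the second-order condition gives the wrong answer.

The answer depends on the class of functions and on the meaning of "most". The table says when the condition is sufficient at most points of $\partial D$ for every function of the class that has the given set $D$.

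| | Almost everywhere on $\partial D$ | On a residual subset of $\partial D$ |
|---|---|---|
| Convex functions | always | if and only if (F) holds |
| Arbitrary functions | if and only if the facets cover almost all of $\partial D$ | if and only if (G) holds |

Condition (F) says that a generic boundary point lies in the relative interior of its exposed face. Condition (G) is a weak openness property of the Gauss map, and it holds whenever $\partial D$ is smooth. For instance, if $D$ is a ball, then the second-order condition is always sufficient on a residual subset of the sphere, but for some $C^\infty$ function it gives the wrong answer at almost every point of the sphere.

Section 2 reformulates the two conditions and provides a method for building examples. Section 3 proves the first column of the table, where the convex case rests on a theorem of Caravenna and Daneri [4]. Section 4 proves the second column. Section 5 contains two sharp dimension estimates, one for semialgebraic functions and one for positively curved $D$.

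## 2. Critical tilts

Let $k\ge2$. By a function we mean a map $f:\mathbb{R}^k\to\mathbb{R}\cup\{+\infty\}$ whose domain $X$ is nonempty. No semicontinuity is assumed. Put $f_c=f-\langle c,\cdot\rangle$. Then $f_c$ is bounded below exactly when $c\in\operatorname{dom}f^*$, where $f^*$ is the conjugate of $f$. Following [9], set

$$R'f(u)=\inf\Big\{\liminf_{n\to\infty}\frac{f(x_n)}{t_n}:\ x_n\in X,\ t_n\to\infty,\ \frac{x_n}{t_n}\to u\Big\}$$

and, when $u\ne0$ and $R'f(u)=0$,

$$R''_-f(u;p)=\inf\Big\{\liminf_{n\to\infty}\frac{f(x_n)}{s_n}:\ x_n\in X,\ s_n,t_n\to\infty,\ \frac{x_n}{s_n}-t_nu\to p\Big\}.$$

Here $\inf\emptyset=+\infty$. The vectors $p$ for which such sequences exist form the second-order asymptotic cone $R''(X;u)$. For $f_c$, the conditions of [9, Theorem 3.3] read as follows.

**(C1)** $R'f_c(u)\ge0$ for every $u\in\mathbb{R}^k$.

**(C2)** $R''_-f_c(u;p)\ge0$ for every $u\neq0$ with $R'f_c(u)=0$ and every $p$.

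Let $D=D(f)$ be the set of $c$ satisfying (C1). It is closed and convex, because $R'f_c=R'f-\langle c,\cdot\rangle$. We write $N(c)$ for the set of unit outer normals to $D$ at $c$. For a unit vector $u$ and $\varepsilon\ge0$ define

$$H_\varepsilon(c,u)=\sup_{x\in X}\big\{-f_c(x)-\varepsilon\,d(x,\mathbb{R}_+u)\big\}.$$

This function is convex in $c$, lower semicontinuous in $(c,u)$ and nonincreasing in $\varepsilon$, and $H_0(c,u)=f^*(c)$. Since $\langle v,x\rangle\le\|v\|\,d(x,\mathbb{R}_+u)$ for $v\perp u$, we also have

$$H_{\varepsilon+\|c'-c\|}(c',u)\le H_\varepsilon(c,u)\qquad\text{whenever } c'-c\perp u. \tag{1}$$

**Proposition 2.1.** *Let $f$ be a function.*

(i) *$c\in D$ if and only if $f_c+\varepsilon\|\cdot\|$ is bounded below for every $\varepsilon>0$.*

(ii) *If $c\in D$ and $f_c(x_n)\to-\infty$, then $\|x_n\|\to\infty$, $f_c(x_n)=o(\|x_n\|)$, and every cluster point $u$ of $x_n/\|x_n\|$ satisfies $R'f_c(u)=0$. Every unit vector $u$ with $R'f_c(u)=0$ belongs to $N(c)$. In particular, $\operatorname{int}D\subseteq\operatorname{dom}f^*\subseteq D$.*

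(iii) *A point $c\in D$ satisfies (C2) if and only if $H_\varepsilon(c,u)<\infty$ for all $\varepsilon>0$ and $u\in N(c)$.*

**Proof.** A lower bound for $f_c+\varepsilon\|\cdot\|$ gives $R'f_c\ge-\varepsilon\|\cdot\|$. Conversely, if $f_c(x_n)+\varepsilon\|x_n\|\to-\infty$, put $t_n=-f_c(x_n)$. Then $t_n\to\infty$, the sequence $x_n/t_n$ is bounded, and $R'f_c\le-1$ at its cluster points. This proves (i), and the first statement of (ii) follows. If $R'f_c(u)=0$, then $\langle c',u\rangle\le R'f(u)=\langle c,u\rangle$ for all $c'\in D$, which completes (ii).

Suppose that (C2) fails at $u$. Rescaling $t_n$, we may take $\|u\|=1$, so that $u\in N(c)$. There are $\delta>0$ and $x_n=s_nt_nu+O(s_n)$ with $s_n\to\infty$ and $f_c(x_n)\le-\delta s_n$. Hence $H_\varepsilon(c,u)=\infty$ for small $\varepsilon>0$.

Conversely, let $H_\varepsilon(c,u)=\infty$ with $\varepsilon>0$. There are $x_n\in X$ and $\tau_n\ge0$ with $s_n:=-f_c(x_n)\to\infty$ and $\|x_n-\tau_nu\|\le s_n/\varepsilon$. By (ii), $s_n=o(\|x_n\|)$. Therefore $t_n:=\tau_n/s_n\to\infty$, $x_n/\|x_n\|\to u$ and $R'f_c(u)=0$. At a cluster point $p$ of the bounded sequence $x_n/s_n-t_nu$ we get $R''_-f_c(u;p)\le-1$. □

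From now on $D$ is a *body*, by which we mean a closed convex set, possibly unbounded, with nonempty interior and nonempty boundary $S$.

**Definition 2.2.** The points of $S$ are the *critical tilts* of $f$. We denote by $U(f)$ the set of critical tilts $c$ for which $f_c$ is unbounded below, and by $V(f)\subseteq U(f)$ the set of those that violate (C2). The elements of $E(f)=U(f)\setminus V(f)$ are called *exceptional*.

Thus $E(f)$ is the set of all $c\in\mathbb{R}^k$ such that $f_c$ satisfies (C1) and (C2) and yet is unbounded below.

We recall some facts on convex surfaces (see [17]). Measure on $S$ means the Hausdorff measure $\mathcal H^{k-1}$, and topological notions for subsets of $S$ are relative to $S$. A point $c$ is *regular* if $N(c)$ has a single element $\nu(c)$. The regular points form a dense $G_\delta$ set $S_r$ of full measure. If $c_n\to c\in S_r$ and $u_n\in N(c_n)$, then $u_n\to\nu(c)$.

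For $w\ne0$, let $\Phi(w)$ be the set of maximizers of $\langle\cdot,w\rangle$ on $D$. It is a *facet* if its dimension is $k-1$. For $c\in S_r$ put $\Phi_c=\Phi(\nu(c))$. Every point of the relative interior $\operatorname{ri}\Phi_c$ is regular with normal $\nu(c)$, because a hyperplane supporting $D$ there contains $c$.

For a unit vector $u$ consider the convex set

$$Q(u)=\{c\in\Phi(u):\ H_\varepsilon(c,u)<\infty\text{ for all }\varepsilon>0\}.$$

By Proposition 2.1, $E(f)\cap\Phi(u)\subseteq Q(u)$, and a regular point $c$ satisfies (C2) exactly when $c\in Q(\nu(c))$. By lower semicontinuity, $U(f)$ is a $G_\delta$ set, and $V(f)\cap S_r$ and $E(f)\cap S_r$ are Borel sets.

The next result is a dual counterpart of the formulas for convex functions in [7].

**Proposition 2.3.** *If $f$ is convex, then $D(f)=\operatorname{cl}\operatorname{dom}f^*$ and $Q(u)=\operatorname{cl}(\Phi(u)\cap\operatorname{dom}f^*)$.*

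**Proof.** The inclusion $\supseteq$ in the second formula follows from (1). Let $c\in Q(u)$ and $\varepsilon>0$. The function $\varepsilon\,d(\cdot,\mathbb{R}_+u)$ is the support function of $\{w:\|w\|\le\varepsilon,\ \langle w,u\rangle\le0\}$. By Fenchel's duality theorem [15, Theorem 31.1], this set contains a vector $w$ with $c-w\in\operatorname{dom}f^*\subseteq D$. As $\langle c-w,u\rangle\ge\langle c,u\rangle$, we have $c-w\in\Phi(u)$. This proves the second formula. The first is obtained in the same way from Proposition 2.1(i). □

Let $\sigma_D$ be the support function of $D$. For $c\in D$ the function $\gamma_c=\sigma_D-\langle c,\cdot\rangle$ is nonnegative and sublinear. If $c\in\Phi(u)$ and $c'\in\Phi(w)$, then

$$\gamma_c(w)=\langle c'-c,w\rangle\le\langle c'-c,w-u\rangle\le\|c'-c\|\,\|w-u\|. \tag{2}$$

So $\gamma_c(w)$ may be much smaller than $\|w-u\|$. All our nonconvex examples exploit this difference.

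**Proposition 2.4.** *Let $D$ be a body, let $w_n$ be unit vectors with $\sigma_D(w_n)<\infty$, and let $h_n>0$ tend to $0$. There is $f\in C^\infty(\mathbb{R}^k)$ with $D(f)=D$ such that, for every $c\in S$:*

(i) *if $\gamma_c(w_n)\le h_n$ for infinitely many $n$, then $c\in U(f)$;*

(ii) *if $\|u-w_n\|/h_n\to\infty$ for every $u\in N(c)$, then $c\notin V(f)$.*

**Proof.** The convex function $x\mapsto\sup_{c\in D}\{\langle c,x\rangle-\|c\|^2/2\}$ has a Lipschitz gradient. Convolution with an even, compactly supported mollifier changes it by a bounded amount. We obtain a convex $C^\infty$ function $g$ with $\operatorname{dom}g^*=D(g)=D$.

Choose $r_n\ge n/h_n$ with $r_{n+1}\ge r_n+3$, and put

$$x_n=r_nw_n,\qquad b_n=\min\{g(x_n),\ r_n(\sigma_D(w_n)-2h_n)\}.$$

Let $B_n$ be a ball about $x_n$, of radius at most $1$, on which $g\ge g(x_n)-1$. Take smooth functions $\chi_n$ with values in $[0,1]$, supported in $B_n$ and equal to $1$ at $x_n$. Set

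$$f=g-\sum_n(g(x_n)-b_n)\chi_n.$$

Then $f\le g$, $f(x_n)=b_n$ and $f\ge b_n-1$ on $B_n$. Consequently, for every $c\in D$ there is a constant $M$ such that

$$f_c\ge-M\ \text{ outside }\bigcup_nB_n,\qquad f_c\ge-M-2r_nh_n\ \text{ on }B_n. \tag{3}$$

By Proposition 2.1(i), $D\subseteq D(f)\subseteq D(g)=D$. If $\gamma_c(w_n)\le h_n$, then $f_c(x_n)\le-r_nh_n\le-n$, which gives (i). On $B_n$ we have $d(\cdot,\mathbb{R}_+u)\ge\frac12r_n\|u-w_n\|-1$. Together with (3) and Proposition 2.1(iii), this gives (ii). □

**Example 2.5.** *Every critical tilt can be exceptional.* Parametrize the unit circle by the angle. Let $Y$ be the union of the ternary Cantor set in $[0,1]$ and its antipodal copy, each carrying the Cantor measure. By Minkowski's existence theorem [17], this even measure is the image of arc length under $\nu$ for some compact body $D\subseteq\mathbb{R}^2$. The measure has no atoms, so $D$ is strictly convex. Almost every point of $S$ has a normal in $Y$, and hence every point does.

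Let $w_n$ be the midpoints and $l_n$ the lengths of the arcs removed in the two Cantor constructions. Every $u\in Y$ satisfies $\|u-w_n\|\le2l_n$ infinitely often. The map $\Phi$ is single-valued and uniformly continuous on the circle. So (2) yields positive numbers $h_n=o(l_n)$ such that every $c\in S$ satisfies $\gamma_c(w_n)\le h_n$ infinitely often. On the other hand, the arcs are disjoint, so every unit vector $u$ satisfies $\|u-w_n\|\ge l_n/4$ for all $n$ but at most one. Proposition 2.4 gives $f\in C^\infty(\mathbb{R}^2)$ with $E(f)=S$.

## 3. Sufficiency almost everywhere

Caravenna and Daneri [4] proved that when Lebesgue measure is disintegrated over the faces of a finite convex function, the conditional measures are equivalent to the Hausdorff measures of the corresponding dimensions on those faces. Locally, $S$ is the graph of a finite convex function. Their theorem therefore has the following consequence.

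**(CD)** *A Borel set $Z\subseteq S_r$ is null if $\mathcal H^{\dim\Phi_c}(Z\cap\Phi_c)=0$ for every $c\in S_r$.*

**Theorem 3.1.** *If $f$ is convex and $D(f)$ is a body, then $E(f)$ is null.*

**Proof.** Let $c\in S_r$ and $A=\Phi_c\cap\operatorname{dom}f^*$. By Proposition 2.3, $E(f)\cap\Phi_c\subseteq\operatorname{cl}A\setminus A$. Since $A$ is convex, this set is $\mathcal H^{\dim\Phi_c}$-null; in particular it is empty when $\Phi_c$ is a point. Apply (CD) to $E(f)\cap S_r$. □

Without convexity, this conclusion survives only on the facets.

**Theorem 3.2.** *Let $D$ be a body and let $T$ be the union of its facets.*

(i) *$E(f)\cap T$ is null for every function $f$ with $D(f)=D$.*

(ii) *There is $f\in C^\infty(\mathbb{R}^k)$ with $D(f)=D$ such that almost every point of $S\setminus T$ belongs to $E(f)$.*

*Hence $E(f)$ is null for all $f$ with $D(f)=D$ if and only if $S\setminus T$ is null.*

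Part (ii) is analogous to Littlewood's observation [12] that almost everywhere control of nontangential boundary behavior gives no control of tangential behavior. It depends on a covering lemma.

**Lemma 3.3.** *Let $Z\subseteq S_r\setminus T$ be compact and let $\eta>0$. There are finitely many unit vectors $w_i$ with $\sigma_D(w_i)<\infty$ and numbers $h_i\in(0,\eta]$ such that every $c\in Z$ outside a set of measure at most $\eta$ satisfies*

$$\gamma_c(w_i)\le h_i\ \text{ for some } i,\qquad\|\nu(c)-w_i\|>h_i/\eta\ \text{ for all } i. \tag{4}$$

**Proof.** Let $\mu$ be the image under $\nu$ of the measure on $Z$. It is finite, and it has no atoms because $Z$ meets no facet. Fix $\theta\in(0,\eta/2]$ and cover $Z$ by finitely many compact subsets $Z_j$ of diameter at most $\theta$. Divide $\nu(Z)$ into finitely many Borel classes, two vectors being in the same class if they belong to the same sets $\nu(Z_j)$. If $c\in Z$ and $u$ is in the class of $\nu(c)$, then $u=\nu(c')$ for some $c'$ with $\|c'-c\|\le\theta$. By (2),

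$$\gamma_c(u)\le\theta\|u-\nu(c)\|. \tag{5}$$

Choose a compact subset of each class so that their union $Y$ satisfies $\mu(\nu(Z)\setminus Y)\le\eta/2$. Take a grid of closed cubes whose diameter $\rho\le1$ is smaller than the mutual distances of these compact sets. Let $Y_i$ be those intersections of $Y$ with a cube that have positive $\mu$-measure. Each $Y_i$ lies in one class and has diameter $r_i\in(0,\rho]$.

Pick $a_i,b_i\in Y_i$ with $\|a_i-b_i\|=r_i$. Choose $w_i$ at random, uniformly on the shorter great-circle arc from $a_i$ to $b_i$, and put $h_i=2\theta r_i\le\eta$. Then $w_i=\alpha a_i+\beta b_i$ with $\alpha,\beta\in[0,1]$. Sublinearity and (5) give $\gamma_c(w_i)\le h_i$ whenever $c\in Z$ and $\nu(c)\in Y_i$. Thus $\sigma_D(w_i)<\infty$, and the first part of (4) fails on a set of measure at most $\eta/2$.

Now fix a unit vector $u$. The event $\|u-w_i\|\le h_i/\eta$ has probability at most $\pi h_i/(\eta r_i)=2\pi\theta/\eta$. Since $h_i/\eta\le\rho$, it is possible for at most $C_k$ indices $i$, where $C_k$ depends only on $k$. By Fubini's theorem, for some choice of the $w_i$ the second part of (4) fails on a set of measure at most $2\pi C_k\theta\,\mathcal H^{k-1}(Z)/\eta$. This is at most $\eta/2$ when $\theta$ is small. □

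**Proof of Theorem 3.2.** Let $\Phi(u)$ be a facet, with $\|u\|=1$, and let $c$ be an interior point of $Q(u)$ relative to the hyperplane of this facet. Then $c$ is regular. There are $\varepsilon>0$ and finitely many $c_i\in Q(u)$ with $\max_i\langle c_i-c,z\rangle\ge\varepsilon\|z\|$ for all $z\perp u$. Suppose that $f_c(x_n)\to-\infty$. By Proposition 2.1(ii), for large $n$ we have $x_n=\tau_nu+z_n$ with $\tau_n>0$ and $z_n\perp u$. Hence

$$-f_c(x_n)\le\max_i\{-f_{c_i}(x_n)\}-\varepsilon\|z_n\|\le\max_iH_\varepsilon(c_i,u)<\infty,$$

a contradiction. So $E(f)\cap\Phi(u)$ lies in the boundary of the convex set $Q(u)$ in that hyperplane, and is null. There are countably many facets, and (i) follows.

If $S\setminus T$ is null, the function $g$ from the proof of Proposition 2.4 satisfies (ii). Otherwise take increasing compact sets $Z_m\subseteq S_r\setminus T$ that exhaust $S\setminus T$ up to a null set. Apply Lemma 3.3 to $Z_m$ with $\eta=2^{-m}$, and list the resulting families one after another as a sequence $(w_n,h_n)$. By the Borel–Cantelli lemma, almost every $c\in S\setminus T$ satisfies (4) for all large $m$. Such a point meets the hypotheses of both parts of Proposition 2.4, so it is exceptional for the function constructed there. □

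## 4. Generic sufficiency

A property is *generic* if it holds on a residual subset of $S$. We shall often use the fact that, given countably many open or closed subsets of $S$ or of $S_r$, a generic point lies on the relative boundary of none of them. For $W\subseteq S$ put

$$N(W)=\bigcup_{c\in W}N(c),\qquad\bar\nu(W)=\operatorname{cl}\nu(W\cap S_r).$$

The two conditions announced in the introduction are these.

**(F)** A generic point $c\in S_r$ belongs to $\operatorname{ri}\Phi_c$.

**(G)** Every nonempty open set $W\subseteq S$ contains a nonempty open set $W'$ with $N(W')\subseteq\bar\nu(W)$.

Clearly (G) holds if $S\setminus S_r$ is nowhere dense.

**Theorem 4.1.** *Let $D$ be a body.*

(i) *$E(f)$ is meager for every convex function $f$ with $D(f)=D$ if and only if (F) holds.*

(ii) *$E(f)$ is meager for every function $f$ with $D(f)=D$ if and only if (G) holds. When (G) fails, there is a counterexample in $C^\infty(\mathbb{R}^k)$.*

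The main task is to carry generic information along the faces, as (CD) does for measure. We call $c\in S_r$ *stable* if, for every open ball $B$ meeting $\Phi_c$, there is a neighborhood $W$ of $c$ such that $\Phi(u)$ meets $B$ for all $u\in N(W)$. The next lemma is a generic continuity argument of the kind used for face maps by Klee and Martin [10].

**Lemma 4.2.** *Under either (F) or (G), a generic point is stable. Under (G), a generic point $c$ also has the following property:*

$$\text{every neighborhood } W\text{ of } c\text{ contains a neighborhood } W'\text{ of } c\text{ with } N(W')\subseteq\bar\nu(W). \tag{6}$$

**Proof.** Let $K$ range over the closed balls with rational center and radius. The sets

$$A_{m,K}=\{c\in S:\ c+(c-a)/m\in D\text{ for some }a\in K\cap D\},\qquad m=1,2,\dots,$$

are closed, and $\Phi(u)$ meets $K$ for every $u\in N(A_{m,K})$. If $c\in\operatorname{ri}\Phi_c$ and $K$ meets $\Phi_c$, then $c\in A_{m,K}$ for some $m$. A generic point is interior to every $A_{m,K}$ that contains it. So under (F) a generic point is stable.

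Assume (G). For each $W$ in a countable base of $S$, the union of the open sets $W'\subseteq W$ with $N(W')\subseteq\bar\nu(W)$ is dense in $W$. Hence (6) is generic. The set $Y_K$ of unit vectors $u$ with $\Phi(u)\cap K\neq\emptyset$ is closed, so $\nu^{-1}(Y_K)$ is closed in $S_r$. For a generic $c$ and any $K$ meeting $\Phi_c$, there is thus a neighborhood $W$ of $c$ with $\bar\nu(W)\subseteq Y_K$. By (6), $c$ is stable. □

In the next two proofs, $\Pi$ denotes the metric projection onto $D$. Recall that $\langle x-\Pi(x),\Pi(x)-a\rangle\ge0$ for all $a\in D$.

**Lemma 4.3.** *Let $c$ be stable.*

(i) *$c\in\operatorname{ri}\Phi_c$.*

(ii) *For every $z\in\operatorname{ri}\Phi_c$ and every neighborhood $W$ of $c$, there is a neighborhood $O$ of $z$ such that $\Phi(w)$ meets $W$ for all $w\in N(O)$.*

**Proof.** Write $u=\nu(c)$. If (i) fails, there are $v\perp u$ and $a\in\Phi_c$ such that $\langle v,\cdot-c\rangle\le0$ on $\Phi_c$ and $\langle v,a-c\rangle<0$. Put $c_n=\Pi(c+v+nu)$ and $w_n=c+v+nu-c_n$. Then $w_n$ is a nonzero normal at $c_n$, and

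$$\|c_n-c\|^2+n\langle u,c-c_n\rangle\le\langle v,c_n-c\rangle.$$

Both terms on the left are nonnegative. So the sequence $c_n$ is bounded, and each of its cluster points $c'$ lies in $\Phi_c$ and satisfies $\|c'-c\|^2\le\langle v,c'-c\rangle\le0$. Thus $c_n\to c$, and stability provides $a_n\in\Phi(w_n)$ with $a_n\to a$. From $\langle w_n,a_n-c\rangle\ge0\ge\langle u,a_n-c\rangle$ we get $\langle c-c_n+v,a_n-c\rangle\ge0$. In the limit $\langle v,a-c\rangle\ge0$, a contradiction.

If (ii) fails, there are $\delta>0$, $z_n\to z$ and $u_n\in N(z_n)$ with $d(c,\Phi(u_n))\ge\delta$. As $z$ is regular, $u_n\to u$. Let $L$ be the subspace parallel to $\Phi_c$, and choose $\rho>0$ such that

$$K=\{z+v:\ v\in L,\ \|v\|\le\rho\}\subseteq\Phi_c.$$

By stability and compactness there is $\eta\in(0,\delta)$ such that $d(a,\Phi(w))\le\rho/2$ whenever $a\in K$ and $w$ is a nonzero normal at a point within distance $\eta$ of $c$.

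For fixed $n$, the continuous curve $y_t=\Pi(c+tu_n)$ starts at $c$ and satisfies

$$0\le t\langle u_n,z_n-y_t\rangle\le\|y_t-c\|\,\|z_n-y_t\|.$$

Its cluster points as $t\to\infty$ therefore lie in $\Phi(u_n)$, and it cannot stay within distance $\eta$ of $c$. Choose $t_n>0$ such that $c_n=y_{t_n}$ satisfies $\|c_n-c\|=\eta$, and put $w_n=c+t_nu_n-c_n$. The inequality $\langle w_n,c_n-c\rangle\ge0$ gives $\langle u_n,c_n-c\rangle\ge0$. Hence, along a subsequence, $c_n\to c+\eta e\in\Phi_c$ with $e$ a unit vector of $L$. Since $e\neq u$, we have $w_n\ne0$ for large $n$.

Pick $a_n\in\Phi(w_n)$ with $\|a_n-(z+\rho e)\|\le\rho/2$. From $\langle w_n,a_n-z_n\rangle\ge0\ge\langle u_n,a_n-z_n\rangle$ we get $\langle c_n-c,a_n-z_n\rangle\le0$. But the lower limit of this inner product is at least $\eta\rho/2$. □

The following lemma is a variant of the Brøndsted–Rockafellar argument [3]. It says that unboundedness at a regular tilt is nearly detected at neighboring tilts.

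**Lemma 4.4.** *Let $c\in U(f)\cap S_r$ and $\varepsilon>0$. There are $z\in\Phi_c$ with $\|z-c\|\le\varepsilon$, points $c_n\to z$ and normals $u_n\in N(c_n)$ such that $H_\varepsilon(c_n,u_n)\to\infty$.*

**Proof.** Let $f_c(x_n)\to-\infty$. Then $\|x_n\|\to\infty$ and $x_n/\|x_n\|\to\nu(c)$. Let $t_n$ be the first $t\in(0,1]$ with $\|\Pi(c+tx_n)-c\|=\varepsilon$, or $t_n=1$ if there is none. Put

$$c_n=\Pi(c+t_nx_n),\qquad\delta_n=\|c_n-c\|\le\varepsilon,\qquad w_n=c+t_nx_n-c_n.$$

Then $\langle x_n,c_n-c\rangle\ge\delta_n^2/t_n\geq 0$, so along a subsequence $c_n\to z\in\Phi_c$. If $w_n=0$ infinitely often, then $t_n<1$ and $\delta_n=\varepsilon$ for all large such $n$. This would give $z=c+\varepsilon\nu(c)\notin D$. So we may put $u_n=w_n/\|w_n\|\in N(c_n)$. Since $d(x_n,\mathbb{R}_+u_n)\le\delta_n/t_n$,

$$H_\varepsilon(c_n,u_n)\ge-f_c(x_n)+\frac{\delta_n(\delta_n-\varepsilon)}{t_n}\ge-f_c(x_n)-\varepsilon^2.$$

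The last inequality holds because $\delta_n=\varepsilon$ or $t_n=1$. □

**Lemma 4.5.** *Suppose that a generic point is stable, that $W\subseteq S$ is open, and that $V(f)\cap W$ is meager. Then a generic point $c$ has the following property. For every $z\in\Phi_c\cap W$ and $\varepsilon>0$ there are a neighborhood $W_0$ of $c$ and a number $M$ such that*

$$\text{for each } u\in\bar\nu(W_0)\text{ some } a\in\Phi(u)\text{ satisfies }\|a-z\|\le\varepsilon\text{ and } H_\varepsilon(a,u)\le M. \tag{7}$$

**Proof.** Fix a rational $\varepsilon>0$ and an open ball $B$ with rational center and radius. Let $Y_M$ be the set of unit vectors $u$ such that $H_\varepsilon(a,u)\le M$ for some $a\in\Phi(u)\cap\operatorname{cl}B$. It is closed. Let $\Omega(B,\varepsilon)$ be the union of the open sets $O\subseteq S$ such that $\bar\nu(O)\subseteq Y_M$ for some $M$. We claim that every stable $c$ with $\Phi_c\cap B\cap W\ne\emptyset$ lies in the closure of $\Omega(B,\varepsilon)$.

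Let $O_0$ be an open neighborhood of $c$. The set $\operatorname{ri}\Phi_c$ meets $B\cap W$. So Lemma 4.3(ii) gives a nonempty open set $O_1\subseteq B\cap W$ such that $\Phi(u)$ meets $O_0$ for all $u\in N(O_1)$. The lower semicontinuous function $a\mapsto H_\varepsilon(a,\nu(a))$ is finite at a generic point of $O_1\cap S_r$. By Baire's theorem we may shrink $O_1$ so that this function is bounded above on $O_1\cap S_r$ by some $M$.

Take a stable point $c_1\in O_1$. Its face meets $O_0$, and hence so does $\operatorname{ri}\Phi_{c_1}$. Lemma 4.3(ii), now applied at $c_1$, gives a nonempty open set $O\subseteq O_0$ such that $\Phi(u)$ meets $O_1$ for all $u\in N(O)$. For $b\in O\cap S_r$, the set $\operatorname{ri}\Phi_b$ then meets $O_1$ at a regular point with normal $\nu(b)$. Thus $\nu(b)\in Y_M$. It follows that $O\subseteq\Omega(B,\varepsilon)$, which proves the claim.

A generic $c$ is stable and lies on the boundary of none of the sets $\Omega(B,\varepsilon)$. Hence it belongs to $\Omega(B,\varepsilon)$ whenever $\Phi_c$ meets $B\cap W$. Taking $B\ni z$ of diameter at most $\varepsilon$, we obtain (7) for rational $\varepsilon$, and then for all $\varepsilon$ by monotonicity. □

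**Proof of Theorem 4.1.** *Sufficiency.* Assume either that $f$ is convex and (F) holds, or that (G) holds. Suppose that $E(f)$ is not meager. It has the Baire property, so it is residual in some nonempty open set $W$, and $V(f)\cap W$ is meager. Choose $c\in E(f)\cap W$ with the generic properties of Lemmas 4.2 and 4.5. By Lemma 4.3(i), $c\in\operatorname{ri}\Phi_c$.

Let $f$ be convex. Taking $u=\nu(c)$ in (7) and using (1), we find that $\Phi_c\cap W\subseteq Q(u)$. So $c\in\operatorname{ri}Q(u)$. By Proposition 2.3 this relative interior is contained in $\operatorname{dom}f^*$, contrary to $c\in U(f)$.

Now let (G) hold. Choose $\varepsilon>0$ such that all points of $\Phi_c$ within distance $3\varepsilon$ of $c$ lie in $W\cap\operatorname{ri}\Phi_c$. Lemma 4.4 provides $c_n\to z\in W\cap\operatorname{ri}\Phi_c$ and $u_n\in N(c_n)$ with $H_{3\varepsilon}(c_n,u_n)\to\infty$. Take $W_0$ and $M$ as in (7). By (6), $c$ has a neighborhood $W'$ with $N(W')\subseteq\bar\nu(W_0)$. By Lemma 4.3(ii), $\Phi(u_n)$ meets $W'$ for large $n$, so $u_n\in\bar\nu(W_0)$. For large $n$, (7) then gives $a_n\in\Phi(u_n)$ with $\|a_n-c_n\|\le2\varepsilon$ and $H_\varepsilon(a_n,u_n)\le M$. As $a_n-c_n\perp u_n$, inequality (1) yields $H_{3\varepsilon}(c_n,u_n)\le M$, a contradiction.

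*Necessity of (G).* Suppose that (G) fails for $W$. Then there are $c_n\in W$ and $w_n\in N(c_n)\setminus\bar\nu(W)$ such that every tail of the sequence $c_n$ is dense in $W$. Apply Proposition 2.4 with $h_n=d(w_n,\bar\nu(W))/n$. The set $\{c\in S:\gamma_c(w_n)<h_n\}$ is an open neighborhood of $c_n$, so a generic point of $W$ belongs to $U(f)$. No regular point of $W$ belongs to $V(f)$. Thus $E(f)$ is residual in $W$.

*Necessity of (F).* For $c\in D$, let $j(c)$ be the largest dimension of a ball centered at $c$ and contained in $D$. If $c\in S_r$ and $c\notin\operatorname{ri}\Phi_c$, then $j(c)<\dim\Phi_c$. So if (F) fails, there is $j\le k-2$ for which

$$Z=\{c\in S_r:\ j(c)=j<\dim\Phi_c\}$$

is not meager. The set $A=\{c\in D:j(c)>j\}$ is convex and contains $\operatorname{int}D$. It is the union of the increasing compact sets $K_n$, where $K_n$ consists of the points of norm at most $n$ that are centers of $(j+1)$-dimensional balls of radius $1/n$ in $D$.

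The function $\psi(c)=\inf\{n^2:c\in K_n\}$ is lower semicontinuous, has domain $A$, and satisfies $\psi\ge\|\cdot\|^2$. The convex hull of a proper lower semicontinuous function of superlinear growth is lower semicontinuous [16, Corollary 3.47]. Hence the finite convex function $f=\psi^*$ has $\operatorname{dom}f^*=A$ and $D(f)=D$. For $c\in Z$ we have $c\notin A$ and $\operatorname{ri}\Phi_c\subseteq A$. By Proposition 2.3, $Z\subseteq E(f)$. □

If the facets cover almost all of $S$, then their relative interiors are dense and (G) holds. By Lemmas 4.2 and 4.3, (G) implies (F). A ball and the body of Example 2.5 show that neither implication can be reversed. The analogue of (F) for measure is always true, by (CD); see also Larman [11]. Condition (F) itself can fail, as the next example shows. It is based on the Hopf–Lax formula for the inviscid Burgers equation with rough data.

**Example 4.6.** Let $\alpha$ be a bounded $C^1$ function on $\mathbb{R}$ whose derivative is nowhere differentiable. Let $D\subseteq\mathbb{R}^3$ be the epigraph of

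$$\varphi(t,y)=\max_{q\in\mathbb{R}}\{qy+t\alpha(q)-q^2/2\}.$$

The set of points $(t,y)$ at which a given $q$ is a maximizer contains $(0,q)$ and lies on the line $y=q-t\alpha'(q)$. Hence $\dim\Phi_c=1$ for every regular point $c$ above the half-plane $t>0$.

Suppose that $D$ has no extreme point above some open disc in this half-plane. Each point of the disc is then the midpoint of a segment on which $\varphi$ is affine. Every maximizer $q$ at that point remains a maximizer along the segment, so the line of the segment meets the axis $t=0$ exactly at $(0,q)$. The maximizer $q(t,y)$ is therefore unique, and hence continuous, on the disc. For fixed $t$, the continuous map $y\mapsto q(t,y)$ has the left inverse $q\mapsto q-t\alpha'(q)$. The latter must then be monotone on an interval, which contradicts the choice of $\alpha$.

The extreme points form a $G_\delta$ set, so a generic point above the half-plane is an endpoint of its face. Thus (F) fails. By Theorems 3.1 and 4.1, there is a convex function on $\mathbb{R}^3$ whose exceptional set is null but not meager.

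## 5. Dimension estimates

For semialgebraic data, category controls dimension.

**Corollary 5.1.** *If $f$ is semialgebraic, not necessarily convex, and $D(f)$ is a body, then $E(f)$ is a semialgebraic set of dimension at most $k-2$.*

**Proof.** By Proposition 2.1 and the Tarski–Seidenberg theorem, the sets $D$, $S_r$ and $E(f)$ are semialgebraic. A meager semialgebraic subset of the hypersurface $S$ has dimension at most $k-2$ and is nowhere dense. Applied to $S\setminus S_r$, this gives (G). By Theorem 4.1 it then applies to $E(f)$. □

**Example 5.2.** Let $f(x)=-\sqrt{x_1}+\sum_{1<i<k}x_i^2$ on $X=\{x:x_1\ge0,\ x_k\ge x_1^2\}$. This function is convex and semialgebraic, and

$$\operatorname{dom}f^*=\{c:c_k<0\}\cup\{c:c_k=0,\ c_1<0\}.$$

Condition (C1) alone gives the wrong answer on a set of dimension $k-1$. By Proposition 2.3, $E(f)=\{c:c_1=c_k=0\}$. So the bound in Corollary 5.1 is attained.

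For a ball, Theorem 3.2 shows that $V(f)$ may be null while $U(f)$ has full measure. We finally determine how small $V(f)$ can be in that situation. We need the following case of the mass transference principle of Beresnevich and Velani ([2], Theorem 2 and Section 6.1). If $\rho_n\to0$ and almost every point of the unit sphere of $\mathbb{R}^k$ lies in infinitely many balls $B(w_n,\sqrt{\rho_n})$ centered on the sphere, then the points of the sphere lying in infinitely many balls $B(w_n,\rho_n)$ form a set of infinite $\mathcal H^{(k-1)/2}$-measure.

**Theorem 5.3.** *Let $D$ be a compact body whose boundary is of class $C^2$ with positive Gauss curvature.*

(i) *If $D(f)=D$ and $U(f)$ has full measure in $S$, then $V(f)$ is residual in $S$ and $\mathcal H^{(k-1)/2}(V(f))=\infty$.*

(ii) *There is $f\in C^\infty(\mathbb{R}^k)$ with $D(f)=D$ and $U(f)=S$ for which $V(f)$ has Hausdorff dimension $(k-1)/2$.*

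**Proof.** The map $\nu$ is a bi-Lipschitz bijection of $S$ onto the unit sphere. Comparing $D$ with inner and outer tangent balls, we find $\kappa\ge1$ such that

$$\kappa^{-1}\|w-\nu(c)\|^2\le\gamma_c(w)\le\kappa\|w-\nu(c)\|^2\qquad(c\in S,\ \|w\|=1). \tag{8}$$

In (i), $U(f)$ is a dense $G_\delta$ set, so $V(f)$ is residual by Theorem 4.1. For each $m$ choose finitely many points $x$ such that the open sets $\{c\in S:f_c(x)<-m\}$ are nonempty and cover $S$ up to measure $2^{-m}$. List all these points as a sequence $x_n$. Then $\beta_n:=\sigma_D(x_n)-f(x_n)\to\infty$.

Proposition 2.1(i), applied to a finite $\varepsilon$-net of $D$, shows that $\sigma_D-f-2\varepsilon\|\cdot\|$ is bounded above for every $\varepsilon>0$. Hence $r_n:=\|x_n\|\to\infty$ and $h_n:=\beta_n/r_n\to0$. With $w_n=x_n/r_n$ we have

$$f_c(x_n)=r_n(\gamma_c(w_n)-h_n).$$

By (8) and the Borel–Cantelli lemma, almost every unit vector lies in infinitely many balls $B(w_n,\sqrt{\kappa h_n})$. So the set of unit vectors lying in infinitely many balls $B(w_n,\kappa h_n)$ has infinite $\mathcal H^{(k-1)/2}$-measure. If $\nu(c)$ belongs to this set and $0<\varepsilon<1/\kappa$, then along a subsequence

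$$-f_c(x_n)-\varepsilon\,d(x_n,\mathbb{R}_+\nu(c))\ge\beta_n(1-\kappa^3h_n-\varepsilon\kappa)\to\infty.$$

Thus $c\in V(f)$, which proves (i).

For (ii), take for every $j\ge1$ a $2^{-j}$-net of the unit sphere with $O(2^{j(k-1)})$ points, and assign to these points the number $h=\kappa4^{-j}$. Apply Proposition 2.4 to the resulting sequence $(w_n,h_n)$. By (8), $U(f)=S$. If $c\in V(f)$, then for some integer $M$ the vector $\nu(c)$ lies in infinitely many balls $B(w_n,Mh_n)$. Since $\sum_nh_n^s<\infty$ for every $s>(k-1)/2$, the Hausdorff dimension of $V(f)$ is at most $(k-1)/2$. Equality follows from (i). □
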